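\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\SCG}{\mathcal G^{s}}
\newcommand{\UG}{\mathcal G^{\cup}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathrm E}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Scc}{\mathrm{Scc}}
\newcommand{\bA}{\mathbb A}
\newcommand{\bH}{\mathbb H}
\newcommand{\bV}{\mathbb V}

\title{On Identification and Efficient Estimation of Micro Causal Effects\\ in Summary Causal Graphs under Irregular Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
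\maketitle

\begin{abstract}
Adjustment criteria for summary causal graphs (SCGs) presuppose that every time step is recorded. In cohorts, different individuals are seen at different times, and there may be nobody who is seen at both the exposure and the outcome. We study arbitrary visit schedules. We assume no hidden confounding, finite-valued variables with positive distributions, non-informative visits that record every series, and the known conditions for adjustment with complete data. For every such SCG and every maximal lag, we prove that a micro causal effect is nonparametrically identifiable if and only if two vertices are connected in a graph built from the schedules. When they are not, no method identifies the effect. When mechanisms may vary over time, the same graph also governs precision. A convex flow problem on it has a value $R$, and an estimator that uses only the SCG has asymptotic variance at most $R$ times the worst-case bound for complete data. No rank condition is needed. The constant $R$ is exactly optimal when no schedule covers the baseline period only in part. For every design, it is optimal up to a factor that depends only on the maximal lag.
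\end{abstract}

\section{Introduction}

Epidemiologists can often say which processes influence which, but not with what delay. A summary causal graph (SCG) records exactly this knowledge. It has one node per time series, may contain cycles, and stands for many full-time directed acyclic graphs (FT-DAGs). The usual target is a micro causal effect $\Pr(y_t\mid\doo(x_{t-\gamma}))$.

With complete data, adjustment for this target is well studied. \citet{Assaad2024} gave conditions for identification by adjustment, and \citet{Yvernes2025} proved them complete. \citet{Belciug2025} simplified these conditions and constructed a quasi-optimal adjustment set, building on the theory for DAGs \citep{Henckel2022,Rotnitzky2020}. They also point out that these results can fail once time steps go unrecorded, and they leave cohorts with irregular measurement times as an open direction.

Irregular visits raise two difficulties. Unrecorded time steps act as hidden confounders and mediators, and which steps are hidden changes from one individual to the next. For a known graph, this is identification from overlapping marginals. The procedures of \citet{Lee2020} and \citet{Tikka2021} for that problem are sound but come without a completeness guarantee, and the do-calculus cannot be presumed complete for arbitrary identification problems \citep{Kivva2026}. For time series, \citet{Reiter2026} gives instrumental criteria for linear processes observed at periodic times, and \citet{Rabel2026} give sound rules for composing observed kernels. Chaining samples forward in time is also familiar from surrogate methods and rotating panels \citep{Athey2019,Bellego2023}. None of these works characterizes the schedules that identify a micro causal effect, or the precision that they allow.

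We answer both questions with one object, the \emph{visit graph}. The setting is that of finite-valued positive models without hidden confounding, non-informative visits that record every series, and effects that meet the conditions for adjustment with complete data. We first prove that the effect is identifiable exactly when the visit graph connects a baseline vertex to the outcome time. The main work lies in necessity, which requires one pair of models that defeats all schedules at once, for any SCG and any maximal lag. We then show that a minimax flow on the visit graph tells how to combine the individuals, and that its value $R$ is the worst-case variance cost of the design when mechanisms may vary over time. The constant is exact for designs with no partial baseline. For the others it is correct up to a factor that does not depend on the horizon, the SCG or the design.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:id} gives the identification criterion and Section~\ref{sec:opt} the efficiency results. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss their scope and conclude. The Appendix contains the proofs.

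\section{Preliminaries and problem setup}
\label{sec:prelim}

Fix an SCG $\SCG$, a maximal lag $p=\gamma_{max}\ge1$, two distinct series $X$ and $Y$, and a lag $\gamma\ge0$. Write $s=t-\gamma$ for the exposure time. Intervals of times contain integers only, and the time range is a finite interval containing $[s-p,t]$. The sets $\De(\cdot)$, $\An(\cdot)$ and $\Scc(\cdot)$ are descendants, ancestors and strongly connected components in $\SCG$, and each contains its argument. A self-loop counts as a cycle and makes a series its own parent.

\begin{definition}[Compatible FT-DAG and model]
A \emph{compatible FT-DAG} assigns to each edge $W\to V$ of $\SCG$ a nonempty set of lags in $[0,p]$. It contains $W_{u-\ell}\to V_u$ for each assigned lag $\ell$ and every time $u$, and it must be acyclic. A \emph{model} gives each variable $V_u$ a finite state space and a strictly positive conditional distribution, its \emph{mechanism}, given its parents in a compatible FT-DAG. The joint law is the product of the mechanisms, and $\doo(X_s=x)$ replaces the mechanism of $X_s$ by a point mass.
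\end{definition}

There is thus no hidden confounding. The graph is constant over time, but the mechanisms need not be. Fully stationary models are treated in Corollary~\ref{cor:stat}. Faithfulness is not assumed, so a mechanism may ignore some parents.

\begin{definition}[Union graph and onset]
The \emph{union graph} $\UG$ gives each edge of $\SCG$ all the lags in $[0,p]$, except lag $0$ for self-loops. The \emph{onset} $r$ is the earliest time of a variable other than $X_s$ on a directed walk from $X_s$ to $Y_t$ in $\UG$.
\end{definition}

We suppose throughout that such a walk exists, since otherwise the effect is simply $\Pr(y_t)$. Then $s\le r\le\min(t,s+p)$. For instance, $r=s$ whenever $Y$ lies on a cycle.

\begin{assumption}[Non-informative whole visits]
\label{ass:visits}
A \emph{schedule} is a finite set $S$ of visit times, and a \emph{design} is a finite family of schedules with known positive probabilities. Each individual draws a schedule independently of the process. We observe $S$ and the values $\bV_S$ of all series at the times in $S$.
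\end{assumption}

\begin{assumption}[Adjustment with complete data]
\label{ass:adj}
Let $\bA_0$ consist of all variables at times in $[s-p,s-1]$ and all $W_s$ with $W\notin\De(X)$. In every compatible FT-DAG, $\bA_0$ satisfies the back-door criterion \citep{Pearl2009} relative to $(X_s,Y_t)$.
\end{assumption}

Assumption~\ref{ass:adj} follows from each of the three conditions of \citet[Theorem~1 and its footnote]{Belciug2025}, as we check in Appendix~\ref{app:adj}:
\begin{itemize}
\item[(A)] $\Scc(X)=\{X\}$;
\item[(B)] $\gamma=0$, and no member of $\Scc(X)$ is an ancestor of $Y$ in $\SCG\setminus\{X\}$;
\item[(C)] $\gamma=1$, $\Scc(X)\subseteq\{X,Y\}$, and $Y$ has no self-loop.
\end{itemize}

The effect is \emph{identifiable from a design} if, for every choice of finite state spaces, any two models that agree on the law of $\bV_S$ for each schedule $S$ also agree on $\Pr(y_t\mid\doo(x_s))$.

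\begin{problem}
Characterize the designs from which the effect is identifiable, by any method.
\end{problem}

\begin{problem}
For such a design, find the best variance guarantee that can be given from the SCG alone, and an estimator that attains it.
\end{problem}

\section{A criterion for identifying micro causal effects from irregular visits}
\label{sec:id}

The \emph{window} of a time $u<t$ is $B_u=[u-p+1,u]$, and the window of $t$ is $B_t=\{t\}$.

\begin{definition}[Visit graph]
The vertices are a baseline vertex $*$ and the times in $[r,t]$, ordered as $*<r<\dots<t$. A schedule $S$ \emph{sees} $u\in[r,t]$ if $B_u\subseteq S$. It sees $*$ if $s\in S$ and one of the following holds:
\begin{itemize}
\item $X$ has no parent in $\SCG$, or
\item $B_u\subseteq S$ for some $u\in[s-1,r-1]$.
\end{itemize}
A \emph{link} of $S$ is a pair $e=(u,v)$, $u<v$, of vertices that are consecutive among those seen by $S$. The \emph{visit graph} is the undirected graph whose edges are the links of all the schedules in the design.
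\end{definition}

We write $j\in e$ when $u<j\le v$, and $j^-$ for the vertex preceding $j$.

\begin{theorem}
\label{thm:id}
Under Assumptions~\ref{ass:visits} and~\ref{ass:adj}, the effect $\Pr(y_t\mid\doo(x_s))$ is identifiable from a design if and only if $*$ and $t$ are connected in its visit graph. Necessity holds without Assumption~\ref{ass:adj}.
\end{theorem}

The SCG enters the criterion only through the onset and through whether $X$ has a parent. Both the onset and the connection are found by graph search, with no enumeration of FT-DAGs. The connecting path may move backward in time, but it cannot use overlaps that occur after $t$.

\begin{example}
\label{ex:main}
Take the air pollution SCG of \citet{Belciug2025}, namely $W\to X\to Y$ with self-loops on $W$ and $X$. Let $p=2$, $s=0$ and $t=8$, so that $r=1$. The schedules
\[
\{-1,0,5,6\},\qquad\{2,3,5,6\},\qquad\{2,3,8\}
\]
have links $(*,6)$, $(3,6)$ and $(3,8)$, so the effect is identifiable. Yet nobody is seen at both exposure and outcome, and nobody is followed from time $6$ to time $8$. Deleting any one visit from any one schedule destroys identifiability. The design $\{-1,0,10,11\},\{7,8,10,11\}$ does not identify the effect, because its overlap comes too late.
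\end{example}

\begin{corollary}
\label{cor:stat}
Restrict attention to stationary processes on all integer times with time-invariant mechanisms. Under Assumptions~\ref{ass:visits} and~\ref{ass:adj}, the effect is identifiable if and only if $*$ and $t$ are connected in the visit graph of all time shifts of the schedules.
\end{corollary}

We now describe how a connected design identifies the effect. For $s\le u<t$, let the \emph{state} $\bH_u$ be the set of ancestors of $Y_t$ in $\UG$ with times in $B_u$, and let $\bH_t=\{Y_t\}$. To each schedule $S$ that sees $*$, attach a set $\bA_S\subseteq\bV_S$ by the first rule that applies:
\begin{enumerate}
\item if $X$ has no parent, $\bA_S=\emptyset$;
\item if $r>s$, $\bA_S=\bH_u\setminus\{X_s\}$ for some $u\in[s,r-1]$ with $B_u\subseteq S$;
\item if $r=s$, $\bA_S=\bA_0$.
\end{enumerate}
The time $u$ in the second rule exists because $B_s\subseteq B_{s-1}\cup\{s\}$.

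Fix a value $x$ and a real function $f$, and put $\theta_x=\E[f(Y_t)\mid\doo(X_s=x)]$. A model has \emph{weights} and \emph{regressions}, defined for $u\in[r,t]$ by
\[
\omega_S=\frac{\mathbf 1\{X_s=x\}}{\Pr(X_s=x\mid\bA_S)},\quad w_u=\E[\omega_S\mid\bH_u];
\qquad
m_S=\E[f(Y_t)\mid X_s=x,\bA_S],\quad g_u=\E[f(Y_t)\mid\bH_u].
\]
Lemma~\ref{lem:weights} shows that $w_u$ does not depend on $S$. For a link $e=(u,v)$ of $S$, define the following function of $\bV_S$:
\begin{equation}
\label{eq:T}
T^x_{S,e}=
\begin{cases}
\omega_S\,(g_v-m_S)+m_S&\text{if }u=*,\\
w_u\,(g_v-g_u)&\text{otherwise.}
\end{cases}
\end{equation}
The first line is the augmented weighting term of \citet{Robins1994}. The second is a multi-step form of the term used by \citet{Kallus2020} for Markov decision processes.

We also evaluate \eqref{eq:T} at \emph{candidate} weights and regressions. These are arbitrary functions of the same variables, subject to $g_t=f$ and to $\omega_S=0$ when $X_s\ne x$.

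\begin{proposition}
\label{prop:dr}
Suppose that Assumptions~\ref{ass:visits} and~\ref{ass:adj} hold and that $*$ and $t$ are connected. Let $e=(u,v)$ be a link of $S$.
\begin{itemize}
\item[(i)] With true regressions and any candidate weights, $\E T^x_{S,e}=\theta_x\mathbf 1\{u=*\}$.
\item[(ii)] With true weights and any candidate regressions, $\E T^x_{S,e}=h_v-h_u$. Here $h_*=0$ and $h_j=\E[w_jg_j]$ for $j\in[r,t]$, and $h_t=\theta_x$.
\item[(iii)] Let $0\le f\le1$. Choose a path from $*$ to $t$ and, for each of its edges $e$, a schedule $S_e$ having that link. Let $\M$ and $\M'$ be models on the same state spaces, and suppose that the mechanism of $X_s$ in $\M'$ always gives $x$ probability at least $\eta$. Then, with $d_{TV}$ the total variation distance,
\[
|\theta_x(\M)-\theta_x(\M')|\le\frac2\eta\sum_e d_{TV}\big({\textstyle\Pr_{\M}}(\bV_{S_e}),{\textstyle\Pr_{\M'}}(\bV_{S_e})\big).
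\]
\end{itemize}
\end{proposition}

The weights and regressions need not be identifiable themselves. It is enough that both exist. \citet{Kallus2021} used this principle to dispense with completeness conditions for negative controls, where the existence of two bridge functions is assumed. Here existence follows from the finite maximal lag.

\section{Finding the optimal combination of visit schedules}
\label{sec:opt}

We observe $n$ independent individuals and estimate $\Delta=\theta_x-\theta_{x'}$ for $x\ne x'$. Let $\sigma_x^2$ be the variance of $f(Y_t)$ under $\doo(X_s=x)$. A model has \emph{overlap} $\eta\in(0,1/2]$ if the mechanism of $X_s$ always gives each of $x$ and $x'$ probability at least $\eta$. An estimator has \emph{asymptotic variance at most $v$} at a model if
\[
\limsup_{n\to\infty}\Pr\big(\sqrt n\,|\hat\Delta-\Delta|>c\big)\le\Pr\big(|N(0,v)|>c\big)\qquad\text{for all }c>0.
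\]
For an estimator with a centered normal limit, this is the usual meaning.

\begin{definition}[Cost of a design]
Let $q_e$ be the probability that an individual's schedule has the link $e$. A \emph{unit flow} assigns a real number $\varphi_e$ to each link, so that $\sum_{e\ni j}\varphi_e=1$ for all $j\in[r,t]$. The \emph{cost} of the design is
\[
R=\min_{\text{unit flows }\varphi}\ \max_{j\in[r,t]}\ \sum_{e\ni j}\frac{\varphi_e^2}{q_e}.
\]
\end{definition}

These are the ordinary unit flows from $*$ to $t$, with $\varphi_e<0$ on links crossed backward in time. One exists exactly when the criterion of Theorem~\ref{thm:id} holds.

The estimator is built as follows. Take a minimizing flow $\varphi$ and set aside $n_0=\lceil n^{2/3}\rceil$ individuals. Among the models with overlap $\eta$, choose $\hat\M$ to minimize, up to $1/n_0$, the total variation distance between its law of $(S,\bV_S)$ and their empirical law. Using the weights and regressions of $\hat\M$, form
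\begin{equation}
\label{eq:F}
F=\Delta(\hat\M)+\sum_{e=(u,v)\text{ link of }S}\frac{\varphi_e}{q_e}\,D_{S,e},
\qquad
D_{S,e}=T^x_{S,e}-T^{x'}_{S,e}-\Delta(\hat\M)\mathbf 1\{u=*\}.
\end{equation}
Let $\hat\Delta$ be the average of $F$ over the other $n-n_0$ individuals.

\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{ass:visits} and~\ref{ass:adj} hold and that $*$ and $t$ are connected. Fix the state spaces, $f$, $x$, $x'$ and $\eta$. At every model with overlap $\eta$, the estimator $\hat\Delta$ has asymptotic variance at most
\[
R\cdot\frac{\sigma_x^2+\sigma_{x'}^2}{\eta}.
\]
\end{theorem}

The pilot model may have the wrong FT-DAG, and its weights and regressions need not converge. No transition matrix has to be invertible.

Say that a design has \emph{no partial baseline} if every schedule with a visit in $[s,s+p-1]$ sees $*$. When $p=1$, every design has this property provided that $r>s$ or that $X$ has no parent.

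\begin{theorem}
\label{thm:lower}
Keep the assumptions of Theorem~\ref{thm:upper}. Suppose that for all finite state spaces and all $f$, $x$, $x'$ and $\eta$, some estimator has asymptotic variance at most $R'(\sigma_x^2+\sigma_{x'}^2)/\eta$ at every model with overlap $\eta$.
\begin{itemize}
\item[(i)] If the design has no partial baseline, then $R'\ge R$.
\item[(ii)] For every design, $R'\ge c_pR$, where $c_p>0$ depends only on $p$.
\end{itemize}
\end{theorem}

With complete data, $R=1$. In case (i), $R$ is therefore exactly the factor by which the cohort must grow to keep the guarantee available with complete data.

If the visit graph has a single path from $*$ to $t$, then $R=\max_j\sum_{e\ni j}1/q_e$, with the sum taken along that path. The first design of Example~\ref{ex:main}, with three equal groups, has $R=9$. The design $\{-1,0,2,3\},\{2,3,5,6\},\{5,6,8\}$ uses the same number of visits and has $R=3$. Neither has a partial baseline, so both values are exact. More generally, $k$ equal groups that each supply one link of the path cost $k$ if the path moves forward, and $k^2$ if all links contain a common time.

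\begin{proposition}
\label{prop:design}
For a fixed family of schedules that connects $*$ to $t$, the cost $R$ is a convex function of their probabilities. If every schedule sees $*$, then $R=1/\Pr(t\in S)$.
\end{proposition}

Allocating individuals to schedules so as to minimize $R$ under a linear budget is thus a convex problem. If everybody has a full baseline, intermediate visits bring no gain in the worst case.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:id} makes precise the warning of \citet{Belciug2025} about sampling frequency. Suppose that $X$ has a parent and that $r=s$, as happens when $Y$ has a self-loop or when $\gamma=0$. Then some individuals must be seen at all the $p+1$ times in $[s-p,s]$. Under full stationarity, it is necessary and sufficient that some schedule contains $p+1$ consecutive times. Sparse visits cannot replace such a run, however many there are.

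The results have several limits. Non-identifiability means that two models compatible with the SCG, on suitable finite state spaces, cannot be told apart. Parametric restrictions or faithfulness may rule such models out. Theorem~\ref{thm:upper} holds at each fixed model, and we do not claim uniform convergence or a fast algorithm for the pilot fit. Theorem~\ref{thm:lower} concerns the best constant valid for all state spaces and overlaps, so particular models may allow a smaller variance. It also relies on mechanisms that vary over time. Under full stationarity, pooling across times may do better.

\section{Conclusion}
\label{sec:concl}

For finite positive models with non-informative whole visits, and effects that can be adjusted with complete data, the visit graph settles identification from an SCG. Its minimax flow gives the worst-case variance cost of the design, exactly when there is no partial baseline and up to a factor depending on the maximal lag otherwise. We have not determined the exact constant for partial baselines. Visits that record only some series, informative visit times and hidden confounding are also not treated here.

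\appendix
\section{Appendix}

\subsection{Conditions (A), (B) and (C) imply Assumption~\ref{ass:adj}}
\label{app:adj}

No $U_s$ with $U\in\De(X)$ has a descendant in $\bA_0$. Consider a back-door path left open by $\bA_0$, and follow it from $X_s$ against the arrows for as long as possible. Each variable met is a non-collider, hence outside $\bA_0$. By induction it lies at time $s$ in a series of $\De(X)$. The last one is therefore some $U_s$ with $U\in\Scc(X)\setminus\{X\}$. No descendant of $U_s$ can be an open collider, so the rest of the path is directed from $U_s$ to $Y_t$ and avoids $X_s$.

This contradicts (A) and (B). Under (C), the path must be $X_s\leftarrow Y_s\to X_{s+1}\to Y_{s+1}$. Both $Y\to X$ and $X\to Y$ then have lag $0$, which contradicts acyclicity.

\subsection{Proof of Proposition~\ref{prop:dr}}

The set of ancestors of $Y_t$ in $\UG$ is closed under taking parents in every compatible FT-DAG, and lags are at most $p$. This gives a Markov property.
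\begin{itemize}
\item[(M)] For $s\le u<t$, the states $(\bH_v)_{v>u}$ are independent of all variables up to time $u$, given $\bH_u$. Their conditional law is unchanged by an intervention on $X_s$.
\end{itemize}

\begin{lemma}
\label{lem:weights}
The functions $w_v$ do not depend on $S$, and $\E[w_tf(Y_t)]=\theta_x$ for every $f$. For $r\le u<v\le t$ and any function $k$ of $\bH_v$,
\begin{equation}
\label{eq:transport}
\E[\omega_Sk]=\E[w_uk]=\E[w_vk].
\end{equation}
If the mechanism of $X_s$ always gives $x$ probability at least $\eta$, then all weights lie between $0$ and $1/\eta$.
\end{lemma}

\begin{proof}
Under rules 1 and 3, $\bA_S$ does not depend on $S$ and is a back-door set, which gives the first two claims. Consider rule 2. The members of $\bA_S$ are ancestors of $Y_t$ in $\UG$ at times before $r$, so none is a descendant of $X_s$. The intervention therefore leaves their law unchanged, and $\omega_S$ is the density of the interventional law of $\bH_u$ with respect to its observational law. By (M), $w_v$ is the corresponding density for $\bH_v$. This again gives the first two claims.

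Equation~\eqref{eq:transport} follows from (M), since $\omega_S$ depends only on variables up to time $r$. Under every rule, $\bA_S$ contains no descendant of $X_s$. Hence $\Pr(X_s=x\mid\bA_S)$ is an average of values of the mechanism, which gives the last claim.
\end{proof}

For (i), property (M) gives $\E[g_v\mid\bH_u]=g_u$ and $\E[g_v\mid X_s=x,\bA_S]=m_S$. Moreover $\E m_S=\E[\omega_Sf(Y_t)]=\theta_x$. For (ii), use \eqref{eq:transport} and $\E[\omega_S\mid\bA_S]=1$.

For (iii), evaluate \eqref{eq:T} at the weights of $\M'$ and the regressions of $\M$. Put $\varphi_e=1$ on the forward steps of the path and $\varphi_e=-1$ on its backward steps. By (i) and (ii),
\[
\sum_e\varphi_e\,\E_{\M}T^x_{S_e,e}=\theta_x(\M),\qquad
\sum_e\varphi_e\,\E_{\M'}T^x_{S_e,e}=\theta_x(\M').
\]
Since $|T^x_{S_e,e}|\le1/\eta$, subtracting gives the bound. \qed

\subsection{A family of hard models}

One construction yields both non-identifiability and the variance lower bound. It uses parity constraints, in the tradition of the counterexamples of \citet{Shpitser2006}. A \emph{spin} is a $\pm1$-valued component of a variable. An edge is \emph{instantaneous} if it has lag $0$. This subsection does not use Assumption~\ref{ass:adj}.

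\begin{lemma}
\label{lem:path}
Some compatible FT-DAG $\mathcal G$ contains all lagged edges of $\UG$ and has the following properties.
\begin{itemize}
\item[(a)] There is a directed path $X_s=L_0\to L_1\to\dots\to L_k=Y_t$ with $L_1$ at time $r$.
\item[(b)] No instantaneous edge enters $X$ from $\De(X)$.
\item[(c)] For each edge $W\to V$ of $\SCG$ with $W\ne V$ and each time $j$, an instantaneous directed path joins $W_j$ and $V_j$, in one direction or the other.
\end{itemize}
\end{lemma}

\begin{proof}
We choose an acyclic set of instantaneous edges that gives (a), and extend it to a maximal acyclic set of edges of $\SCG$. Maximality gives (c). Property (b) is automatic when $\Scc(X)=\{X\}$. Put $\mathbb I=\De(X)\cap\An(Y)$, which contains $\Scc(X)$.

Suppose first that no series of $\mathbb I\setminus\{X\}$ lies on a cycle. Then $\Scc(X)=\{X\}$, and all edges between distinct members of $\mathbb I$ can be made instantaneous. The resulting graph contains every directed walk of $\UG$ from $X_s$ to $Y_t$, which gives (a).

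Otherwise, choose a series $U$ and a parent $U'\in\De(U)$ of $U$ as follows. If $\Scc(X)\ne\{X\}$, take $U=X$ and $U'\ne X$. If $\Scc(X)=\{X\}$, take a series $U\in\mathbb I\setminus\{X\}$ on a cycle, at the least directed distance from $X$. The series before $U$ on a shortest path from $X$ are then outside $\De(U)$.

Make this shortest path (empty if $U=X$) instantaneous, together with a directed tree rooted at $U$ that spans $\De(U)$. These edges form a tree. Go from $X_s$ to $U_s$ along it. For $u=s,\dots,t-1$, go from $U_u$ to $U'_u$ along the tree and then take the edge $U'_u\to U_{u+1}$. Finally, go from $U_t$ to $Y_t$ along the tree. The first edge of this path is instantaneous, so $r=s$ and (a) holds. If $U=X$, the tree reaches all of $\De(X)$, and acyclicity gives (b).
\end{proof}

For $\varrho=(\varrho_j)_{j\in[r,t]}$, write $\varrho(e)=\prod_{j\in e}\varrho_j$.

\begin{lemma}
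\label{lem:hard}
There are models $\M_\varrho$ on common state spaces, one for each $\varrho$ with all $|\varrho_j|<1$, a spin $b$ of $X_s$, a spin $z$ of $Y_t$, and a constant $K\ne0$ with the following properties.
\begin{itemize}
\item[(i)] $\E[z\mid\doo(X_s=x)]=b(x)\,K\prod_j\varrho_j$ for every $x$.
\item[(ii)] For every set of times $S$, the variables $\bV_S$ can be simulated, without knowing $\varrho$, from independent signs that are indexed by the links $e$ of $S$ and have means $\varrho(e)$.
\item[(iii)] Both $|K|$ and all values of the mechanism of $X_s$ are bounded below by a positive function of $p$ alone.
\end{itemize}
For a design with no partial baseline, there is a variant satisfying (i), and (ii) for the schedules of that design, in which $X_s=b$ is a fair sign and $K$ is arbitrarily close to $1$.
\end{lemma}

\begin{proof}
Take $\mathcal G$ and the path $(L_h)$ from Lemma~\ref{lem:path}. Each variable will be the tuple of the spins placed in it. Variables with no spin are constant.

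\medskip\noindent\emph{Stations.}
List $L_1,\dots,L_k$. After each $L_h$ with $1\le h<k$, insert in time order the variables of the same series at the times strictly between those of $L_h$ and $L_{h+1}$. Call the resulting distinct variables the \emph{stations} $N_1,\dots,N_m$. Their times run from $\tau_1=r$ to $\tau_m=t$ in steps of $0$ or $1$. Put $\tau_0=*$. The \emph{reader} of $i<m$ is the first index $i'>i$ such that $N_{i'}$ lies on the path. Then $N_i$ is a parent of $N_{i'}$ in $\mathcal G$.

\medskip\noindent\emph{Wires.}
A \emph{wire} along a collider-free path of $\mathcal G$ places one spin in each variable of that path. The spin at the source is fair. Every other spin is its parent's spin times an independent sign, whose mean lies strictly between $0$ and $1$. Each spin of a wire is thus fair. A wire may have a single vertex, in which case its two ends coincide. Different wires use different spins and are independent. We use two kinds.

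For each $1\le i<m$ and each $j\in B_{\tau_i}$, we place a \emph{tie wire} entirely at time $j$. Let $N_i$ be $L_h$ or a station inserted after $L_h$. Let $V$ be its series and $W$ the series of $L_{h-1}$.
\begin{itemize}
\item The end assigned to $i$ lies in $V_j=N_i$ if $j=\tau_i$, and in $W_j$ otherwise.
\item The end assigned to $i+1$ lies in $V_j$ if $N_{i+1}$ is on the path, and in $W_j$ otherwise.
\end{itemize}
Lemma~\ref{lem:path}(c) supplies the wire. Each end lies in the station to which it is assigned or in a parent of that station. Indeed, the lags involved are at most $p$, and a parent at lag $0$ is needed only along an edge of the path. Since $V,W\in\De(X)$, Lemma~\ref{lem:path}(b) shows that a tie wire can contain $X_s$ only as its source.

If $X$ has a parent, fix one and call it $U$. We then place a \emph{baseline wire} for each pair $(j',j)$ with
\begin{equation}
\label{eq:pairs}
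s-p\le j'<s,\qquad r-p\le j<r,\qquad j\ne s,\qquad 0\le j-j'\le p.
\end{equation}
If $j'<j$, it runs along $X_s\leftarrow U_{j'}\to X_j$. If $j'=j$, it runs along $X_s\leftarrow U_j$ and then along the instantaneous directed path joining $U_j$ and $X_j$, which is trivial if $U=X$. Write $\alpha$ for its end in $X_s$ and $\beta$ for its end in $X_j$, and put $\kappa=\E[\alpha\beta]>0$. Place one more independent fair spin $b$ in $X_s$, and set
\[
\xi=b\prod_{\text{baseline wires}}\frac{\alpha\beta-\kappa}{2}.
\]
Then $|\xi|\le1$, and $\xi$ is a function of the parents of $N_1$.

\medskip\noindent\emph{Signals.}
Place a spin $z_i$ in each station $N_i$, and put $z=z_m$. Let $\chi_i$ be the product of $z_i$, all $z_l$ such that $i$ is the reader of $l$, all tie ends assigned to $i$, and also $\xi$ if $i=1$. After the wire spins of $N_i$ have been drawn, draw $z_i$ with probability $(1+\rho_i\chi_i)/2$. Here $\rho_i=\varrho_j$ if $N_i$ is the first station at time $j$. The other $\rho_i$ are fixed numbers strictly between $0$ and $1$.

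This defines a probability law when all $|\varrho_j|\le1$, and a model $\M_\varrho$ when all $|\varrho_j|<1$. Let $\Pr_0$ be the law under which the wires, $b$ and fair spins $z_i$ are all independent. The density of our law with respect to $\Pr_0$ is
\begin{equation}
\label{eq:density}
\prod_{i=1}^m(1+\rho_i\chi_i)=\sum_{I\subseteq[1,m]}\rho_I\chi_I,
\qquad\rho_I=\prod_{i\in I}\rho_i,\quad\chi_I=\prod_{i\in I}\chi_i.
\end{equation}

\medskip\noindent\emph{Proof of (i).}
Since $X_s$ is not a station, \eqref{eq:density} remains the density after intervening on $X_s$ in both laws. Averaging over the $z_i$ kills $z_m\chi_I$ unless $m\in I$ and each $i<m$ is in $I$ exactly when its reader is. Only $I=[1,m]$ survives.

The product of the ends of a tie wire keeps its positive mean, because the intervention can fix only the source of that wire. In a baseline wire, $\alpha$ is fixed while $\beta$ stays fair, so its factor in $\xi$ has mean $-\kappa/2$. This proves (i), with $K$ the product of these means and of the fixed $\rho_i$.

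\medskip\noindent\emph{Proof of (ii).}
Call a time \emph{hidden} if it is not in $S$. The density of $\bV_S$ is $\sum_I\rho_I\E_0[\chi_I\mid\bV_S]$. Each conditional expectation factorizes over the individual wires, $b$ and the $z_i$, because these are independent under $\Pr_0$ and $\bV_S$ reveals a subset of the spins.

Call $i\in[0,m]$ a \emph{boundary} of $I$ if exactly one of $i$ and $i+1$ lies in $I$. We claim that
\begin{equation}
\label{eq:claim}
\E_0[\chi_I\mid\bV_S]=0\quad\text{if $I$ has a boundary $i$ such that $S$ does not see $\tau_i$.}
\end{equation}
If $1\le i<m$, some $j\in B_{\tau_i}$ is hidden. The tie wire $(i,j)$ is then unobserved and contributes exactly one end to $\chi_I$, which has mean zero. If $i=m$, the spin $z_m$ is unobserved and appears once. If $i=0$, then $\xi$ appears in $\chi_I$. When $s$ is hidden, the factor $b$ has mean zero.

There remains the case $i=0$ with $s\in S$. Then $X$ has a parent, and each $B_u$ with $u\in[s-1,r-1]$ contains a hidden time. We find hidden times $(j',j)$ satisfying \eqref{eq:pairs}. If $B_{r-1}$ contains a hidden $j<s$, take $j'=j$. Otherwise it contains a hidden time after $s$, and we let $j$ be the first hidden time after $s$. Then $r-p\le s<j<r$, and $B_{j-1}=[j-p,j-1]$ contains a hidden $j'$, which must precede $s$. In both cases $\alpha$ is the only observed spin of the baseline wire $(j',j)$. Since $\E_0[\beta\mid\alpha]=\kappa\alpha$, we get $\E_0[\alpha\beta-\kappa\mid\alpha]=0$. This proves \eqref{eq:claim}.

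Every surviving $I$ is therefore a disjoint union of intervals $[i+1,i']$ such that $S$ sees both $\tau_i$ and $\tau_{i'}$. Such an interval contributes to $\rho_I$ a constant times $\prod_{\tau_i<j\le\tau_{i'}}\varrho_j$, which is a product of terms $\varrho(e)$ over links of $S$. Hence the law of $\bV_S$ depends on $\varrho$ only through these $\varrho(e)$. This also holds when some $\varrho_j=\pm1$.

The density \eqref{eq:density} is affine in each $\varrho_j$. So $\M_\varrho$ can be sampled by drawing independent signs $\varepsilon_j$ with means $\varrho_j$ and then sampling the law with parameter $\varepsilon$. To sample $\bV_S$, only the products $\varepsilon(e)$ are needed. The links of $S$ contain disjoint sets of times, so these products are independent, with means $\varrho(e)$. This proves (ii).

\medskip\noindent\emph{Proof of (iii).}
There are at most $p^2$ baseline wires. A tie wire that contains $X_s$ has $j=s$ and comes from a station with time in $[s,s+p-1]$. That station is inserted, or is a path variable of series $X$, or directly follows such a variable on the path. Each case accounts for at most $p$ stations.

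Give mean $1/2$ to the signs on the wire edges that enter $X_s$. Take all other means, and the fixed $\rho_i$, close enough to $1$. Then the mechanism of $X_s$ is at least $2^{-1-3p}4^{-p^2}$, and $|K|\ge4^{-p^2}/2$.

\medskip\noindent\emph{The variant.}
Omit all baseline wires and all tie wires at time $s$. Then $X_s=b$, and $K$ can be made arbitrarily close to $1$. Only \eqref{eq:claim} needs to be checked again. The case $i=m$ is unchanged. A schedule of the design that does not see $*$ hides all of $[s,s+p-1]$, which settles $i=0$.

For $1\le i<m$, the earlier argument applies unless $s$ is the only hidden time in $B_{\tau_i}$. In that case all of $[s,s+p-1]$ is hidden, so $\tau_i=s$. The unobserved spin $z_i$ forces $i$ and its reader to be both in $I$ or both outside. Either $i+1$ is that reader, or $N_{i+1}$ is an inserted station at the hidden time $s+1\le s+p-1$ with the same reader. So $i$ is not a boundary of any surviving $I$.
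\end{proof}

\subsection{Proofs of Theorem~\ref{thm:id} and Corollary~\ref{cor:stat}}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Sufficiency is Proposition~\ref{prop:dr}(iii) applied to indicator functions, since a positive mechanism on finite spaces is bounded below.

For necessity, suppose that $*$ and $t$ are not connected. Put $\lambda_u=1$ on the component of $*$ and $\lambda_u=-1$ elsewhere. In Lemma~\ref{lem:hard}, compare $\varrho_j=1/2$ with $\varrho'_j=\lambda_{j^-}\lambda_j/2$. Each link $e=(u,v)$ has $\varrho'(e)=\lambda_u\lambda_v\varrho(e)=\varrho(e)$, so the two models agree on every schedule. But $\prod_j\varrho'_j=-\prod_j\varrho_j$, so they give opposite nonzero values to $\E[z\mid\doo(X_s=x)]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Stationarity supplies the law of every shifted schedule. The proof of Proposition~\ref{prop:dr} uses only the mechanisms from time $s$ on, and allows any positive law for the variables at times in $[s-p,s-1]$. This gives sufficiency.

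Conversely, take the two models just constructed, for the visit graph of all shifts. Their spins lie at times in $[s-p,t]$. For each model, superpose independent copies translated by every integer $k$. Each variable then holds finitely many spins, the mechanisms are positive and time-invariant, and the process is stationary. A schedule $S$ observes in copy $k$ what $S-k$ observes in the original, so the two processes agree on every schedule. An intervention on $X_s$ acts on copy $0$ only through the spins of that copy, so the effects still differ.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\M$ be the true model. The observation space is finite and $\M$ is a candidate for the pilot fit. The laws of $(S,\bV_S)$ under $\M$ and $\hat\M$ are therefore at distance $O_P(n_0^{-1/2})$. The weights and regressions of $\hat\M$, and hence $F$, are bounded by a fixed constant.

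\medskip\noindent\emph{Bias.}
Let $\zeta$ be the finite vector of the free values of candidate weights and regressions, and put
\[
\Psi_{\M}(\zeta)=\E_{\M}\sum_{e\text{ link of }S}\frac{\varphi_e}{q_e}\,T^x_{S,e}(\zeta).
\]
This is a polynomial of degree at most two. Any function $h$ on the vertices satisfies
\[
\sum_{e=(u,v)}\varphi_e(h_v-h_u)=\sum_{j\in[r,t]}(h_j-h_{j^-})\sum_{e\ni j}\varphi_e=h_t-h_*,
\]
and the flows on the links at $*$ sum to $1$. By Proposition~\ref{prop:dr}, $\Psi_{\M}=\theta_x$ whenever the weights or the regressions are true. The true vector $\zeta_0$ is thus a critical point of $\Psi_{\M}$, with value $\theta_x$.

In the same way, the pilot vector $\hat\zeta$ is a critical point of $\Psi_{\hat\M}$. The coefficients of the two polynomials differ by $O_P(n_0^{-1/2})$, so $G=\nabla\Psi_{\M}(\hat\zeta)=O_P(n_0^{-1/2})$. Let $H$ be the constant Hessian of $\Psi_{\M}$ and $H^+$ its pseudoinverse. Since $G=H(\hat\zeta-\zeta_0)$,
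\[
\Psi_{\M}(\hat\zeta)-\theta_x=\tfrac12(\hat\zeta-\zeta_0)^\top H(\hat\zeta-\zeta_0)=\tfrac12G^\top H^+G=O_P(n_0^{-1}).
\]
The same holds for $x'$, and the terms $\Delta(\hat\M)$ in \eqref{eq:F} cancel in expectation. Given the pilot, $\E_{\M}F=\Delta+o_P(n^{-1/2})$.

\medskip\noindent\emph{Variance.}
In this step all quantities are those of $\hat\M$, and a prime refers to the value $x'$. Define $y_*=0$ and
\[
y_v=\E[w_v(g_v-\theta_x)^2]+\E[w'_v(g_v-\theta_{x'})^2].
\]
Lemma~\ref{lem:weights} gives $y_t=\sigma_x^2+\sigma_{x'}^2$. For $r\le u<v$, equation~\eqref{eq:transport} and $\E[g_v\mid\bH_u]=g_u$ give
\[
y_v-y_u=\E[(w_u+w'_u)(g_v-g_u)^2]\ge0.
\]
Since $(w_u-w'_u)^2\le(w_u+w'_u)/\eta$, a link $e=(u,v)$ with $u\ne*$ satisfies
\begin{equation}
\label{eq:second}
\E D_{S,e}^2\le(y_v-y_u)/\eta.
\end{equation}
Now let $u=*$. The terms $\omega_S(g_v-m_S)$ and $\omega'_S(g_v-m'_S)$ have disjoint supports and have mean zero given $(X_s,\bA_S)$. Hence
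\[
\E D_{S,e}^2\le\frac{\E[\omega_S(g_v-m_S)^2]+\E[\omega'_S(g_v-m'_S)^2]}{\eta}+2\E(m_S-\theta_x)^2+2\E(m'_S-\theta_{x'})^2.
\]
The four expectations on the right sum to $y_v$, and $2\le1/\eta$. So \eqref{eq:second} holds in this case too.

For a fixed schedule, the terms $D_{S,e}$ are centered, and they are pairwise orthogonal by (M). Therefore
\[
\mathrm{Var}_{\hat\M}F\le\frac1\eta\sum_e\frac{\varphi_e^2}{q_e}(y_v-y_u)
=\frac1\eta\sum_j(y_j-y_{j^-})\sum_{e\ni j}\frac{\varphi_e^2}{q_e}
\le\frac{R\,y_t}{\eta}.
\]

\medskip\noindent\emph{Conclusion.}
Boundedness gives $\mathrm{Var}_{\M}F=\mathrm{Var}_{\hat\M}F+o_P(1)$. By Proposition~\ref{prop:dr}(iii), $y_t$ converges in probability to the true $\sigma_x^2+\sigma_{x'}^2$. Given the pilot, $\hat\Delta$ averages $n-n_0\sim n$ independent, identically distributed, uniformly bounded terms. Their bias is $o_P(n^{-1/2})$, and their variance is at most $R(\sigma_x^2+\sigma_{x'}^2)/\eta+o_P(1)$. The required tail bound follows from the Berry--Esseen inequality when this variance exceeds a small fixed threshold, and from Chebyshev's inequality when it does not. \qed

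\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Duality.}
For a probability vector $\nu$ on $[r,t]$, put $\nu(e)=\sum_{j\in e}\nu_j$ and
\[
R(\nu)=\inf_{\text{unit flows }\varphi}\ \sum_e\varphi_e^2\,\nu(e)/q_e.
\]
The objective is continuous, convex in $\varphi$ and linear in $\nu$, and the simplex is compact. The minimax theorem \citep{Sion1958} gives $R=\sup_\nu R(\nu)$. Mixing with the uniform vector shows that strictly positive $\nu$ give the same supremum.

Fix such a $\nu$. By Thomson's and Dirichlet's principles \citep[Chapter~2]{Lyons2016}, the least energy of a unit flow is the reciprocal of the least energy of a unit potential difference. With conductances $q_e/\nu(e)$, this gives a function $h$ on the vertices such that
\[
h_*=0,\qquad h_t=1,\qquad\sum_{e=(u,v)}\frac{q_e(h_v-h_u)^2}{\nu(e)}=\frac1{R(\nu)}.
\]

\medskip\noindent\emph{A one-parameter family.}
Fix $a>0$. For $\vartheta$ near $0$, use Lemma~\ref{lem:hard} with
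\[
\varrho_j=\exp\{-a\nu_j+\vartheta(h_j-h_{j^-})\}.
\]
Let $\eta$ be the least value of the mechanism of $X_s$. Take $f=z$, and choose $x$ and $x'$ so that $b(x)K>0>b(x')K$. Then
\[
\Delta(\vartheta)=2|K|\exp(-a+\vartheta),\qquad\sigma_x^2=\sigma_{x'}^2=1-K^2\exp(-2a+2\vartheta).
\]
By Lemma~\ref{lem:hard}(ii), an observation can be simulated from $S$ and independent signs with means $\varrho(e)$. That experiment has Fisher information
\[
J(\vartheta)=\sum_eq_e(h_v-h_u)^2\frac{\varrho(e)^2}{1-\varrho(e)^2},
\qquad
J(0)=\sum_e\frac{q_e(h_v-h_u)^2}{\exp(2a\nu(e))-1}\le\frac1{2aR(\nu)}.
\]

\medskip\noindent\emph{The information bound.}
Suppose that an estimator has asymptotic variance at most $v_0>0$ at every $\vartheta$ near $0$. We show that $v_0\ge\dot\Delta(0)^2/J(0)$, where the dot denotes a derivative. The proof is Le Cam's averaging argument against superefficiency.

Take $0<d<\dot\Delta(0)$ and $J_1>J(0)$. Take a small real interval $\Theta$ around $0$ on which $\dot\Delta>d$ and $J<J_1$. Fix $c>0$, and put $k=2c/d$ and $\pi_n(\vartheta)=\Pr_\vartheta(\sqrt n|\hat\Delta-\Delta(\vartheta)|>c)$. For large $n$, the targets at $\vartheta$ and $\vartheta+k/\sqrt n$ are more than $2c/\sqrt n$ apart.

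By local asymptotic normality \citep[Theorem~7.2]{Vaart1998}, the total variation distance between the two $n$-sample sign experiments tends to $1-2\bar\Phi(k\sqrt{J(\vartheta)}/2)$, where $\bar\Phi$ is the standard normal upper tail. Simulation cannot increase this distance. Thus
\[
\liminf_n\{\pi_n(\vartheta)+\pi_n(\vartheta+k/\sqrt n)\}\ge2\bar\Phi(c\sqrt{J_1}/d).
\]
The integrals of the two terms over $\Theta$ differ by $o(1)$. Fatou's lemma, applied in both directions, gives
\[
\bar\Phi(c\sqrt{J_1}/d)\le\limsup_n\frac1{|\Theta|}\int_\Theta\pi_n\le2\bar\Phi(c/\sqrt{v_0}).
\]
Letting $c\to\infty$ yields $v_0\ge d^2/J_1$, and the claim follows.

\medskip\noindent\emph{Conclusion.}
The guarantee $R'(\sigma_x^2+\sigma_{x'}^2)/\eta$ is continuous in $\vartheta$. The information bound therefore gives
\[
\frac{2R'\{1-K^2\exp(-2a)\}}{\eta}\ge4K^2\exp(-2a)\cdot2aR(\nu).
\]
Taking the supremum over $\nu$, we obtain
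\[
R'\ge2\eta\,\frac{2aK^2}{\exp(2a)-K^2}\,R.
\]
For (i), use the variant in Lemma~\ref{lem:hard}, which has $\eta=1/2$. Let $K\to1$ and then $a\to0$. For (ii), take $a=1/2$ and use Lemma~\ref{lem:hard}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:design}}

The function $\varphi^2/q$ is jointly convex, and each $q_e$ is linear in the probabilities of the schedules. Maximizing over $j$ and minimizing over the affine set of unit flows preserve convexity.

Suppose that every schedule sees $*$. Then $\sum_{e\ni t}q_e=\Pr(t\in S)$, and the Cauchy--Schwarz inequality at $j=t$ gives $R\ge1/\Pr(t\in S)$. Conversely, $\varphi_e=\Pr(e\text{ is a link of }S\mid t\in S)$ is a nonnegative unit flow with $\varphi_e/q_e\le1/\Pr(t\in S)$. Hence $\sum_{e\ni j}\varphi_e^2/q_e\le1/\Pr(t\in S)$ for every $j$. \qed

\end{document}
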